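# MINIMAX ESTIMATION OF A MEAN WHEN DROP-OUT DEPENDS ON A MISSING TIME-DEPENDENT COVARIATE: A FOURTH-ROOT LAW FOR POISSON VISITS

Claude

*Autonomous unpublished manuscript*

Drop-out from a longitudinal study is nonignorable when its hazard depends on the current, unrecorded value of a covariate. Corrections usually rely on a model for the covariate process, or on the relevance of an instrument. We determine how well the mean of a bounded outcome can be estimated with neither. Each of $n$ subjects is seen at conditionally Poisson visits of intensity at most $\rho\ge1$, and the visits affect neither drop-out nor the outcome. For the Cox model with a Lipschitz baseline, bounded parameters and an arbitrary bounded covariate process, the minimax error is of order $n^{-1/2}+(n\rho)^{-1/4}$. For an unknown hazard that is Lipschitz in time and $s$-Hölder in a $p$-dimensional covariate, with $s\ne p/4,p/2$, it is of order $n^{-1/2}+(n\rho)^{-1/4}+n^{-s/p}$. The last term is sharp up to a factor $\log^2n$, and a bounded marginal density is assumed when $s<p/2$. For fixed $\rho$, the rate $n^{-1/4}$ therefore holds for $s>p/4$ and fails for $s<p/4$.

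**1. Introduction.** In a longitudinal study, a covariate $Z$ is recorded at a few visits, and recording stops when the subject drops out. A natural description of the drop-out time $T$ is the Cox [8] model

$$\lambda(t;Z)=\lambda_0(t)\exp[\beta_0^TZ(t)].\tag{1.1}$$

The value $Z(T)$ is never recorded. Drop-out is therefore nonignorable, and the subjects who finish the study form a biased sample. Our problem is to recover the population mean $\psi$ of an outcome $Y$ that is seen only in those subjects.

One solution is to model the covariate jointly with drop-out [11, 21]. Dupuy, Grama and Mesbah [12], whose work is our starting point, study maximum likelihood estimation of (1.1) with prespecified visits and a parametric law for the covariate. Zeng and Cai [22] treat random effects models. In both cases the correction rests on the assumed law of the missing values. Scharfstein, Rotnitzky and Robins [19] instead fix the dependence on the missing values and vary it in a sensitivity analysis. With random visit times, Cao, Churpek, Zeng and Fine [7] estimate $\beta_0$ by kernel weighting, under smoothness conditions on the covariate process. Aue, Hörmann and Ofner [1] obtain nearly minimax rates for a Gauss–Markov process under ignorable drop-out.

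A second solution uses an observed variable, such as an earlier measurement, as an instrument or "shadow variable" for the missing one. D'Haultfœuille [9] assumes a completeness condition. Li, Miao and Tchetgen Tchetgen [16] obtain root-$n$ estimators of a mean when an adjoint integral equation has a solution, and Díaz [10] develops this approach for longitudinal data. Conditions of this kind are hard to check [6], and they give no uniform guarantee when the instrument is weak. Inference under vanishing relevance is studied by Bücker [5].

We show that with Poisson visits, uniform estimation of $\psi$ needs no such condition, and we find its rate. The covariate process may be discontinuous, non-Markov and arbitrarily poorly predicted by its own past. We replace (1.1) by an unknown function $k_0(t,Z(t))$ that is Lipschitz in time and $s$-Hölder in $Z(t)\in[0,1]^p$. Under conditions C1–C4 below, and for $s\ne p/4,p/2$, we construct an estimator whose mean absolute error is at most a constant times

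$$r_n=n^{-1/2}+(n\rho)^{-1/4}+n^{-s/p},\tag{1.2}$$

where $\rho$ bounds the visit intensity. We prove a matching lower bound, up to a factor $\log^2n$ in the last term. The lower bound holds for every schedule that is drawn independently of the subject and has at most $\rho$ visits on average. Its fourth-root term is already present when the only unknown feature of the hazard is the sign of one Cox coefficient. Thus, for fixed $\rho$ and $s>p/4$, a nonparametric hazard costs no more in rate than that sign. This range includes classes too rough to be Donsker.

The reason for the fourth root is as follows. An error in the hazard can bias the estimate by $a$ only if it changes the subjects' cumulative hazards by order $a$. An error that accumulates along a trajectory must be correlated with its own past. It therefore leaves a trace of order $a^2$ in the association between earlier measurements and later drop-out. So when the instrument is weak, the bias that it has to remove is also small.

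Several of our tools come from elsewhere. Replicates were used as instruments in Cox regression by Huang and Wang [14]. Our weights are Poisson estimators of an exponential [4], and our preliminary estimator compares candidates in pairs, as in [3]. The bias correction is in the spirit of [13, 17]. It is computed by a constant-step stochastic recursion [2], with a telescoping argument like that of [20]. The lower bound for rough hazards uses moment matching [15], and related constructions appear in [18, 23]. The main steps specific to our problem are the coercivity inequality (3.1) and Lemmas 2 and 3, which reach the threshold $p/4$.

Section 2 states the model. Section 3 explains why prespecified visits do not suffice and constructs the estimator. Section 4 proves the upper and lower bounds, and Section 5 discusses their scope. The propositions are proved in the Appendix.

**2. The statistical model.** Follow-up takes place on $[0,1]$, and measurements take values in $\mathcal W=[0,1]^p$. Put $\mathcal E=[0,1]\times\mathcal W$. Each subject has a latent variable $\xi$, with values in an arbitrary measurable space. It determines an outcome $Y\in[-1,1]$ and measures $\mu_t$ on $\mathcal W$ of mass at most one, jointly measurable in $(t,\xi)$. In the basic example, $\mu_t$ is the point mass at $Z(t)$. For a bounded measurable function $u$ on $\mathcal E$, write

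$$\Lambda_t^u=\int_0^t\!\int_{\mathcal W}u(t',w)\,\mu_{t'}(dw)\,dt'.$$

Let $\|\cdot\|_{C^s}$ be the usual Hölder norm on $\mathcal W$, which involves derivatives of order at most $\lceil s\rceil-1$. The numbers $s>0$, $M\ge3$ and $\rho\ge1$ are known, and $\rho$ may depend on $n$. We work under four conditions.

C1. Given $\xi$, the potential visit times and measurements form a Poisson process $V$ on $\mathcal E$ with intensity $\rho\,\mu_t(dw)\,dt$.

C2. Given $\xi$, the time $T$ is independent of $V$, and $P(T>t\mid\xi)=\exp(-\Lambda_t^{k_0})$ for $t\le1$.

C3. The function $k_0$ belongs to the class $\mathcal K$ of functions $k:\mathcal E\to[0,M]$ such that, for all $t,t'$,
$$\|k(t,\cdot)\|_{C^s}\le M,\qquad\|k(t,\cdot)-k(t',\cdot)\|_{C^s}\le M|t-t'|.$$

C4. If $s\le p/2$, the measure $E\int_0^1\mu_t(\cdot)\,dt$ has a Lebesgue density bounded by $M$.

Subjects are independent and identically distributed. For each we observe $X=\min(T,1)$, $\Delta=1_{\{T\le1\}}$ and the points of $V$ before $X$. We observe $Y$ only if $\Delta=0$. The target is $\psi=EY$, and $\mathcal P$ denotes the set of all laws satisfying C1–C4.

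In the basic example, C1 says that $Z$ is recorded at independent Poisson times, which an investigator can arrange. Condition C2 then says that the hazard given $\xi$ is $k_0(t,Z(t))$.

The formulation has two further uses. First, suppose that a visit records $Z(t)+\epsilon\in\mathcal W$, with an independent error of unknown law. Then (1.1) gives C2 with $k_0(t,w)=\lambda_0(t)e^{\beta_0^Tw}/Ee^{\beta_0^T\epsilon}$. Second, let $\mu_t$ have mass $\pi_t\le1$ at $Z(t)$, where $\pi_t$ is any latent process. Visits are then informative, with intensity $\rho\pi_t$, and the drop-out hazard is $\pi_tk_0(t,Z(t))$.

Condition C3 covers Cox models with bounded parameters and a Lipschitz baseline, for every $s$ and a suitable $M$. It also covers proportional hazards with an unspecified Hölder relative risk. Condition C4 is void when $s>p/2$, so discrete covariates are allowed in that case. We never assume that a density is bounded below, or that the regression of $Y$ on the covariate is smooth.

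Throughout, $c$ and $C$ are positive constants depending only on $(s,p,M)$. Let $\nu(dt,dw)=E\mu_t(dw)\,dt$, a measure of mass at most one, and let $\|\cdot\|_2$ be the norm of $L^2(\nu)$. Jensen's inequality gives $(\Lambda_t^{|u|})^2\le\Lambda_1^{u^2}$, and hence $E(\Lambda_1^u)^2\le\|u\|_2^2$. We measure errors in the cumulative hazard by the seminorm

$$d(u)^2=E(\Lambda_1^u)^2+\int_0^1E(\Lambda_t^u)^2\,dt.$$

**3. Estimation without a covariate model.** We begin with the reason for random visits. Fix $\beta\in(0,1/2]$ so small that $\mathcal K$ contains the two Cox hazards

$$k_\pm(t,w)=\exp[\pm\beta(2w_1-1)].$$

PROPOSITION 1. *Let the visits be prespecified at $0=t_0<\dots<t_J=1$. Suppose that $Z$ is constant on each $(t_{j-1},t_j]$ and is recorded without error. There are two laws, with hazards $k_+(t,Z(t))$ and $k_-(t,Z(t))$, that give the same distribution to the observations and whose values of $\psi$ differ by at least $cJ^{-1/2}$.*

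In this setting $Z(T)$ is the only value missing from the path up to drop-out, and yet $\psi$ is not identified. We now return to C1–C4.

Let $S_t^u=\rho^{-1}\sum u(t',w)$, where the sum runs over the points $(t',w)\in V$ with $t'\le t$. For one subject, define

$$B(u,v)=\int_0^X(2-t)S_{t-}^u\,dS_t^v,\qquad b(u)=\Delta(2-X)S_{X-}^u.$$

For $k\in\mathcal K$, define also

$$L^k=\prod_{x\in V}\Bigl(1+\frac{k(x)}\rho\Bigr),\qquad y^k(v)=(1-\Delta)YL^k\sum_{x\in V}\frac{v(x)}{\rho+k(x)}.$$

The weighted outcome $(1-\Delta)YL^k$ is observable, and $y^k$ is its derivative in $k$. The quantity $B(u,k)-b(u)$ is an estimating function for $k_0$, with the earlier measurements, summarized by $S^u_{t-}$, as instrument. A bar over $B$ or $y$ denotes conditional expectation given $(\xi,T)$.

PROPOSITION 2. *Assume* C1–C3. *Let $u,v$ be bounded and measurable, and let $k\in\mathcal K$.*

(i) *We have $Eb(u)=EB(u,k_0)$ and, with $c_0=e^{-M}/2$,*
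$$EB(u,u)\ge c_0\,d(u)^2.\tag{3.1}$$

(ii) *There is a random variable $N(u)$, with $EN(u)^2\le Cd(u)^2$, such that $|\bar B(u,v)|+|\bar B(v,u)|\le N(u)\|v\|_\infty$ for all $v$.*

(iii) *We have $E[L^k\mid\xi]=e^{\Lambda_1^k}$, $E(L^k)^2\le C$ and $\bar y^k(v)=(1-\Delta)Ye^{\Lambda_1^k}\Lambda_1^v$.*

(iv) *We have $\operatorname{var}[y^k(v)-B(u,v)\mid\xi,T]\le C\rho^{-1}(1+\Lambda_1^{u^2})\Lambda_1^{v^2}$.*

(v) *We have $E[B(u,k_0)-b(u)]^2\le C[d(u)^2+\rho^{-1}\|u\|_2^2]$.*

If $k$ solves all the equations $EB(u,k)=Eb(u)$, then $d(k-k_0)=0$ by (3.1). By (iii), $E[(1-\Delta)YL^k]=\psi$. Thus every solution gives the right mean, although $k_0$ itself need not be identified.

We next choose a space of instruments. Assume that $s\ne p/4,p/2$, and put $\delta=\frac12\min(|p-2s|,|p/2-2s|)$. Let $P_l$ be the orthogonal projection, in Lebesgue $L^2$, onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each dyadic cube of side $2^{-l}$. Write $P_l(w,w')$ for its kernel. Let $\mathcal H_m$ be the reproducing kernel Hilbert space on $\mathcal E$, with norm $\|\cdot\|$ and kernel

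$$K_m((t,w),(t',w'))=(1+t\wedge t')\sum_{l=0}^m2^{-2sl+\delta\min(l,m-l)}P_l(w,w').$$

Two constants describe its size:

$$\kappa_m^2=\sup_xK_m(x,x)\ge1,\qquad\tau_m=1+\sup_x\|K_m(x,\cdot)\|_2.$$

Note that $\|u\|_\infty\le\kappa_m\|u\|$ on $\mathcal H_m$.

PROPOSITION 3. *For $k\in\mathcal K$, with $P_m$ acting on the variable $w$, we have $\|P_mk\|\le C$ and $\|k-P_mk\|_\infty\le C2^{-sm}$. Under* C4,
$$\kappa_m^2\le C(1+2^{(p-2s)m}),\qquad\tau_m\le C(1+2^{(p/2-2s)m}).$$

To lighten notation we describe the estimator for $2n$ subjects, which changes only constants. The first $n$ subjects give a preliminary estimate of the hazard. Let $m_0$ be the least integer with $2^{pm_0}\ge\sqrt n$, and write $k^\circ=P_{m_0}k$. Choose a finite $2^{-sm_0}$-net $\mathcal K_n\subset\mathcal K$ for the supremum norm. Let $\Psi_n(k,\ell)$ be the average, over these subjects, of

$$B(k^\circ-\ell^\circ,k^\circ+\ell^\circ)-2b(k^\circ-\ell^\circ).$$

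Let $\hat k$ minimize $\max_{\ell\in\mathcal K_n}\Psi_n(k,\ell)$ over $k\in\mathcal K_n$.

PROPOSITION 4. *Under* C1–C4, *with $s\ne p/4,p/2$, we have $E\,d(\hat k-k_0)^2\le C(n^{-1/2}+n^{-s/p})$.*

This bound controls the quadratic part of the bias caused by using $L^{\hat k}$. We remove the linear part with the remaining subjects, numbered $1,\dots,n$. Let $m$ be the least integer with $2^{pm}\ge n$, and drop the index $m$ from $\mathcal H_m$, $K_m$, $\kappa_m$ and $\tau_m$. Write $y_i=y_i^{\hat k}$, and identify continuous linear functionals on $\mathcal H$ with elements of $\mathcal H$. Starting from $u_1=0$, put

$$u_{i+1}=u_i+\eta\,[y_i-B_i(u_i,\cdot)],\qquad\eta=\frac{c_*}{nr_n^2}.\tag{3.2}$$

The constant $c_*\in(0,1]$ depends only on $(s,p,M)$ and is fixed in Lemma 1. The estimator is

$$\hat\psi=\frac1n\sum_{i=1}^n\bigl[(1-\Delta_i)Y_iL_i^{\hat k}-B_i(u_i,\hat k)+b_i(u_i)\bigr].\tag{3.3}$$

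Recursion (3.2) aims at the adjoint equation $EB(u,\cdot)=Ey^{\hat k}$. This equation may have no solution, and $u_i$ may diverge. The proof only requires that it diverge slowly.

**4. Large sample properties.**

4.1. *Rate of convergence.*

THEOREM 1. *Let $s\ne p/4,p/2$. For all $n\ge1$ and $\rho\ge1$,*
$$\sup_{P\in\mathcal P}E_P|\hat\psi-\psi|\le C\bigl[n^{-1/2}+(n\rho)^{-1/4}+n^{-s/p}\bigr].$$

PROOF. We condition on the preliminary sample until the last step. Write $r=r_n\le3$ and $g=\hat k-k_0$. By Proposition 3, $g=g_1+g_2$, where $g_1\in\mathcal H$, $\|g_1\|\le C$ and $\|g_2\|_\infty\le Cr$. The same proposition gives

$$\kappa^2\le Cnr^2,\qquad\tau\le\tau^2\le Cn\rho r^4.\tag{4.1}$$

In particular, $\eta\kappa^2\le Cc_*$ and $n\eta^2\tau^2/\rho\le C$.

We separate the randomness of the subjects from that of their visits. Let $\mathcal G$ be generated by $(\xi_i,T_i)$, $i\le n$. Define an operator $A_i$ on $\mathcal H$, and a linear functional $\zeta_i$ on bounded functions, by

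$$A_iz=z-\eta\bar B_i(z,\cdot),\qquad\zeta_i(v)=y_i(v)-\bar y_i(v)-B_i(u_i,v)+\bar B_i(u_i,v).$$

Given $\mathcal G$, the $\zeta_i$ are martingale differences with respect to $V_1,V_2,\dots$. We have $u_i=\bar u_i+\tilde u_i$, where $\bar u_1=\tilde u_1=0$ and

$$\bar u_{i+1}=A_i\bar u_i+\eta\bar y_i,\qquad\tilde u_{i+1}=A_i\tilde u_i+\eta\zeta_i.\tag{4.2}$$

The operator $A_i$ is not symmetric. The first lemma shows that both it and its adjoint contract in mean square.

LEMMA 1. *If $c_*$ is small enough, the following holds for $A=A_i$ and for $A=A_i^*$. Let $f$ be a random element of $\mathcal H$ such that $|E\langle f,z\rangle|\le\theta d(z)$ for all $z\in\mathcal H$. Then, for every nonrandom $z$,*
$$E\|Az+\eta f\|^2\le\|z\|^2-c_0\eta d(z)^2+C\eta\theta^2+2\eta^2E\|f\|^2.$$

PROOF. By Proposition 2(ii), both $\bar B_i(z,\cdot)$ and $\bar B_i(\cdot,z)$ have expected squared norm at most $C\kappa^2d(z)^2$. Expanding the square and using (3.1), we bound the left side by

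$$\|z\|^2-2c_0\eta d(z)^2+2\eta\theta d(z)+2C\eta^2\kappa^2d(z)^2+2\eta^2E\|f\|^2.$$

Choose $c_*$ so that $2C\eta\kappa^2\le c_0/2$, and use $2\theta d(z)\le c_0d(z)^2/2+2\theta^2/c_0$. □

By Proposition 2(iii), the lemma applies to $f=\bar y_i$, with $\theta=e^M$ and $\|f\|\le e^M\kappa$. Since $\bar u_i$ is independent of subject $i$, summation gives

$$\max_{i\le n+1}E\|\bar u_i\|^2\le Cr^{-2},\qquad\sum_{i=1}^nE\,d(\bar u_i)^2\le Cn.\tag{4.3}$$

For rough hazards, the norm of $\tilde u_i$ in $\mathcal H$ can be too large to be useful. We control instead the function $a_i(x)=E[u_i(x)^2]$. Let $f_i$ be the density, with respect to $\nu$, of the measure $F\mapsto E[(1+\Lambda_1^{a_i})\Lambda_1^{1_F}]$. For $h\ge0$, the Cauchy–Schwarz inequality gives $\int f_ih\,d\nu\le(1+\|a_i\|_2)\|h\|_2$. Hence $\|f_i\|_2\le1+\|a_i\|_2$.

Let $v$ be a bounded random function that depends only on $(\xi_j,T_j)$, $j>i$. Then $v$, $u_i$ and subject $i$ are independent, and Proposition 2(iv) yields

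$$E\zeta_i(v)^2\le\frac C\rho\int f_i(x)\,E[v(x)^2]\,\nu(dx).\tag{4.4}$$

LEMMA 2. *Every $z\in\mathcal H$ satisfies $\|z^2\|_2\le\tau\|z\|^2$. Moreover,*
$$1+\max_{i\le n}\|a_i\|_2\le\frac{C\tau}{r^2},\qquad\frac1n\sum_{i=1}^nE\,d(u_i)^2\le C\Bigl(1+\frac\tau{\rho r^2}\Bigr).$$

PROOF. Let $\phi(x)=K(x,\cdot)$. For $f\in L^2(\nu)$, put $Q_f=\int f(x)\,\phi(x)\otimes\phi(x)\,\nu(dx)$. Since $2f(x)f(x')\le f(x)^2+f(x')^2$, its Hilbert–Schmidt norm satisfies

$$\|Q_f\|_{HS}^2=\iint f(x)f(x')K(x,x')^2\,\nu(dx)\,\nu(dx')\le\tau^2\|f\|_2^2.$$

The first assertion follows by duality from $\int fz^2\,d\nu=\langle z,Q_fz\rangle$.

For $j<i$, let $G=G_{ij}=A_{i-1}\cdots A_{j+1}$, an empty product being the identity. Repeated use of Lemma 1 with $f=0$ gives $E[G^*G]\le I$ and $E[GG^*]\le I$. Therefore, for $f\ge0$,

$$\begin{aligned}\iint f(x)f_j(x')E\langle\phi(x),G\phi(x')\rangle^2\,\nu(dx)\,\nu(dx')&=E\langle Q_fG,GQ_{f_j}\rangle_{HS}\\&\le\bigl(E\|Q_fG\|_{HS}^2\;E\|GQ_{f_j}\|_{HS}^2\bigr)^{1/2}\\&\le\tau^2\|f\|_2\|f_j\|_2.\end{aligned}$$

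By (4.2), $\tilde u_i(x)=\eta\sum_{j<i}\zeta_j(G_{ij}^*\phi(x))$. Given $\mathcal G$, these terms are centered and orthogonal. Apply (4.4) to each, integrate against $f$, and take the supremum over $\|f\|_2\le1$. This gives

$$\|E\tilde u_i^2\|_2\le\frac{C\eta^2\tau^2}\rho\sum_{j<i}(1+\|a_j\|_2).$$

Now $a_i=E\bar u_i^2+E\tilde u_i^2$. The first assertion and (4.3) give $\|E\bar u_i^2\|_2\le C\tau r^{-2}$. Since $n\eta^2\tau^2/\rho\le C$, the discrete Gronwall inequality proves the bound on $a_i$.

Finally, sum (4.4) over an orthonormal basis of $\mathcal H$ to obtain $E\|\zeta_i\|^2\le C\kappa^2\tau/(\rho r^2)$. The martingale property and Lemma 1 give

$$E\|\tilde u_{i+1}\|^2\le E\|\tilde u_i\|^2-c_0\eta E\,d(\tilde u_i)^2+\eta^2E\|\zeta_i\|^2.$$

Summing and using $\eta\kappa^2\le C$, we find $\sum_iE\,d(\tilde u_i)^2\le Cn\tau/(\rho r^2)$. Together with (4.3), this proves the last assertion. □

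We can now show that the correction in (3.3) removes the linear part of the bias.

LEMMA 3. *We have $E\bigl|n^{-1}\sum_i[y_i(g)-B_i(u_i,g)]\bigr|\le Cr$.*

PROOF. The sum equals $R_1+R_2$, where

$$R_1=\sum_i[\bar y_i(g)-\bar B_i(\bar u_i,g)],\qquad R_2=\sum_i[\zeta_i(g)-\bar B_i(\tilde u_i,g)].$$

By (4.2), the contribution of $g_1$ to $R_1$ telescopes to $\langle\bar u_{n+1},g_1\rangle/\eta$. By (4.3), its mean absolute value is at most $C/(\eta r)\le Cnr$. By Proposition 2(ii), (iii) and (4.3), the contribution of $g_2$ has mean absolute value at most

$$C\|g_2\|_\infty\sum_i[1+E\,d(\bar u_i)]\le Cnr.$$

To treat $R_2$, we run an auxiliary recursion backward:

$$D_{n+1}=g_1,\qquad D_i=A_i^*D_{i+1}-\eta\bar B_i(\cdot,g_2).$$

The element $D_{i+1}$ depends only on $(\xi_j,T_j)$, $j>i$. Lemma 1 applies with $A=A_i^*$, $f=-\bar B_i(\cdot,g_2)$, $\theta=Cr$ and $\|f\|\le C\kappa r$. Thus

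$$E\|D_i\|^2\le\|g_1\|^2+Cn\eta r^2\le C.\tag{4.5}$$

The definitions give

$$\langle\tilde u_{i+1},D_{i+1}\rangle-\langle\tilde u_i,D_i\rangle=\eta\bar B_i(\tilde u_i,g_2)+\eta\zeta_i(D_{i+1}),$$
$$\langle\tilde u_{i+1},g_1\rangle-\langle\tilde u_i,g_1\rangle=\eta\zeta_i(g_1)-\eta\bar B_i(\tilde u_i,g_1).$$

Both left sides sum to $\langle\tilde u_{n+1},g_1\rangle$. Equating the sums of the right sides, we obtain

$$R_2=\sum_{i=1}^n\zeta_i(g_2+D_{i+1}).$$

Given $\mathcal G$, this is a sum of martingale differences. By Lemma 2 and (4.5), $\|E(g_2+D_{i+1})^2\|_2\le C\tau$. It follows from (4.4), Lemma 2 and (4.1) that

$$E(R_2/n)^2\le\frac{C\tau^2}{n\rho r^2}\le Cr^2.\qquad\square$$

To finish the proof of the theorem, write

$$\begin{aligned}\hat\psi-\psi={}&\frac1n\sum_i\bigl[(1-\Delta_i)Y_iL_i^{\hat k}-y_i(g)-\psi\bigr]\\&+\frac1n\sum_i[y_i(g)-B_i(u_i,g)]-\frac1n\sum_i[B_i(u_i,k_0)-b_i(u_i)].\end{aligned}$$

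The terms of the first sum are independent and identically distributed. By Proposition 2(iii), (iv), they have bounded variance and mean $E[Y\{e^{\Lambda_1^g}(1-\Lambda_1^g)-1\}]$. Since $|\Lambda_1^g|\le M$, this mean is at most $Cd(g)^2$ in absolute value.

The second average is bounded in Lemma 3. The third is an average of martingale differences, by Proposition 2(i). By Proposition 2(v), Lemma 2 and (4.1), its variance is at most

$$\frac C{n^2}\sum_i\Bigl[E\,d(u_i)^2+\frac{\|a_i\|_2}\rho\Bigr]\le C\Bigl(\frac1n+\frac\tau{n\rho r^2}\Bigr)\le Cr^2.$$

The conditional mean of $|\hat\psi-\psi|$ is therefore at most $C[r+d(g)^2]$. We average over the preliminary sample and apply Proposition 4. □

4.2. *Optimality.* By a *schedule* we mean a random finite subset of $[0,1]$, drawn for each subject independently of everything else. In the next theorem, $\mu_t$ is the point mass at $Z(t)$, and $Z$ is recorded without error at the scheduled times up to drop-out. Condition C1 corresponds to a Poisson schedule.

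THEOREM 2. *Let $s>0$, $n\ge2$ and $\rho\ge1$. For every schedule with expected size at most $\rho$, and every estimator $\tilde\psi$ based on $n$ subjects,*
$$\sup_PE_P|\tilde\psi-\psi|\ge c\Bigl[n^{-1/2}+(n\rho)^{-1/4}+\frac{n^{-s/p}}{\log^2n}\Bigr],$$
*where $P$ ranges over the error-free laws satisfying* C2–C4. *The bound without its last term remains valid when $k_0$ is restricted to $\{k_+,k_-\}$.*

PROOF. It suffices to prove each term separately. For $n^{-1/2}$, let $Y$ be a random sign, independent of everything else, with mean $\pm cn^{-1/2}$, and use the two-point testing bound. The other terms are the subject of the next two lemmas.

LEMMA 4. *The maximal risk over $k_0\in\{k_+,k_-\}$ is at least $c(n\rho)^{-1/4}$.*

PROOF. Put $\bar k=\int k_+\,dw$ and $\gamma=\int k_+\operatorname{sign}(2w_1-1)\,dw\in(0,\bar k)$. For $0<a\le1$ and $z=\pm1$, let $q_z(w)=1+az\operatorname{sign}(2w_1-1)$. This is a density on $\mathcal W$, bounded by 2.

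We first use an auxiliary experiment. Under hypothesis $\sigma=\pm1$, let

$$P_\sigma(Y=z)=\frac{e^{\sigma\gamma az}}{2\cosh(\gamma a)},\qquad\text{so that}\quad\psi=\sigma\tanh(\gamma a).$$

Given $Y$, the measurements are independent with density $q_Y$. The time $T$ is conditionally independent of them, with constant hazard $\int k_\sigma q_Y\,dw=\bar k+\sigma\gamma aY$.

Condition on a schedule with $J$ visits, and reveal all $J$ measurements, including those after drop-out. For a subject who finishes, the joint subdensity of $Y=z$ and the measurements is $e^{-\bar k}q_z^{\otimes J}/[2\cosh(\gamma a)]$. This does not depend on $\sigma$. For a subject who drops out at $t$, the subdensity is

$$p_\sigma=\sum_{z=\pm1}h_t(\sigma z)\,q_z^{\otimes J},\qquad h_t(z)=\frac{(\bar k+\gamma az)\,e^{-\bar kt+\gamma az(1-t)}}{2\cosh(\gamma a)}.$$

We have $|h_t(1)-h_t(-1)|\le Ca$ and $h_t(1)+h_t(-1)\ge c$. Hence

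$$(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{(p_+-p_-)^2}{p_++p_-}\le Ca^2\Bigl(\sqrt{q_1^{\otimes J}}-\sqrt{q_{-1}^{\otimes J}}\Bigr)^2.$$

The last square integrates to $2[1-(1-a^2)^{J/2}]\le2Ja^2$. The squared Hellinger distance for $n$ subjects is thus at most $Cn\rho a^4$. With $a=c(n\rho)^{-1/4}$ and $c$ small, the total variation distance is at most $1/4$.

We now pass to error-free processes. Keep the law of $Y$. Let $Z$ be constant on each of $I$ equal time intervals, with values that are independent given $Y$ and have density $q_Y$. Generate $T$ as the first retained point of a Poisson process of rate $M$, where a point $t$ is retained with probability $k_\sigma(t,Z(t))/M$. This law satisfies C2–C4.

The auxiliary experiment is obtained by the same construction, with a fresh draw from $q_Y$ at each visit and each Poisson point. The two can be coupled to agree unless two such times, for one subject, fall in the same interval. That event has probability tending to zero as $I\to\infty$. For large $I$, the two error-free samples are therefore within total variation distance $1/2$. The two-point bound gives a risk of at least $ca$. □

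LEMMA 5. *If $s<p/2$ and $n$ exceeds a constant depending only on $(s,p,M)$, the maximal risk is at least $cn^{-s/p}/\log^2n$.*

PROOF. Let $N=\lceil\log n\rceil$. Markov's inequality for polynomials states that $|q'(0)|\le2N^2\sup_{[0,1]}|q|$ when $q$ has degree at most $N$. By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q'(0)$ on these polynomials is represented by a signed measure of total variation at most $2N^2$. Normalizing this measure gives a random pair $(\pi,\chi)\in[0,1]\times\{-1,1\}$ with

$$E[\chi\pi]\ge\frac1{2N^2},\qquad E[\chi\pi^j]=0\quad(2\le j\le N).\tag{4.6}$$

Partition $\mathcal W$ into $I=\lceil n^{1/p}\rceil^p$ equal cubes. Call the concentric cube of relative volume $1/2$ the core. Call the complement of the concentric cube of relative volume $2/3$ the shell. Let $\varphi_j$ be rescaled copies of a fixed smooth function with values in $[0,1]$, equal to one on the core of cube $j$ and zero on its shell and outside it.

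We define two priors, indexed by $\pm$. Independently for each cube, draw a copy $(\pi_j,\chi_j)$ of $(\pi,\chi)$ and an independent fair sign $\sigma_j$. Set $\sigma_j'=\pm\chi_j\sigma_j$, and take

$$k_0=1+\varepsilon\sum_j\sigma_j\varphi_j,\qquad\varepsilon=cI^{-s/p}.$$

For small $c$, we have $\varepsilon\le1$ and $k_0\in\mathcal K$.

The covariate $Z$ is constant in time and falls in a uniformly chosen cube $j$. It is uniform on the core with probability $\pi_j$, and uniform on the shell otherwise. Its density is at most 3. On shells, put $Y=0$. On core $j$, let $Y$ be a sign with mean $\sigma_j'e^{-1+\varepsilon\sigma_j}$. We reveal $Z$ for every subject, so the visits carry no further information.

Under these laws,

$$\psi=I^{-1}\sum_j\pi_j\sigma_j'e^{-1+\varepsilon\sigma_j}.$$

Its prior variance is at most $1/n$, and its prior mean is $\pm\omega$, where

$$\omega=e^{-1}\sinh(\varepsilon)E[\chi\pi]\ge cn^{-s/p}/\log^2n.$$

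Since $s<p/2$, each prior gives probability at least $7/8$ to $\{\pm\psi\ge\omega/2\}$ when $n$ is large.

Condition on the cube of every subject. Up to known factors, a subject in cube $j$ contributes one of three likelihoods:

- $1-\pi_j$, if it lies in the shell;
- $\pi_j(1+\varepsilon\sigma_j)e^{-(1+\varepsilon\sigma_j)t}$, if it lies in the core and drops out at $t$;
- $\pi_j(e^{-1-\varepsilon\sigma_j}+z\sigma_j'e^{-2})/2$, if it lies in the core and finishes with $Y=z$.

Every function of a sign is affine. Each of these factors is thus affine in $(\sigma_j,\sigma_j')$, with no product term, and either sign always comes with a factor $\pi_j$.

Expand the product for a cube containing at most $N$ subjects. After averaging over $\sigma_j$, a term can differ between the priors only if it contains odd powers of both $\sigma_j$ and $\sigma_j'$. Such a term is $\pm\chi_j$ times a polynomial in $\pi_j$ that has degree at most $N$ and is divisible by $\pi_j^2$. Its mean is zero by (4.6).

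The two mixtures therefore agree unless some cube contains more than $N$ subjects. This event has probability at most $n/(N+1)!$, which is below $1/4$ for large $n$. The test based on the sign of $\tilde\psi$ then has total error probability at least $3/4$. Under one of the priors, $|\tilde\psi-\psi|\ge\omega/2$ with probability at least $1/4$. □

In the cases not covered by Lemma 5, the third term is at most a constant times the first. This completes the proof of Theorem 2. □

COROLLARY 1. *Consider the minimax mean absolute error for $\psi$, based on $n\ge2$ subjects.*

(i) *Assume* C1 *and* C2 *only. Let $k_0(t,w)=\lambda_0(t)e^{\beta_0^Tw}$, where $\|\beta_0\|$, $\|\lambda_0\|_\infty$ and the Lipschitz constant of $\lambda_0$ are bounded by a fixed number that is at least $2$. The minimax error is of exact order $n^{-1/2}+(n\rho)^{-1/4}$, uniformly in $\rho\ge1$. The same holds over $\mathcal P$ if $s>p/2$.*

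(ii) *For fixed $\rho$, the minimax error over $\mathcal P$ is of exact order $n^{-1/4}$ if $s>p/4$. If $s<p/4$, it lies between $cn^{-s/p}/\log^2n$ and $Cn^{-s/p}$.*

PROOF. The Cox class in (i) contains $k_\pm$, and it is contained in $\mathcal K$ for $s=p$ and large $M$. The claims follow from Theorems 1 and 2. For $s=p/2$ in (ii), apply Theorem 1 with smoothness $p/3$ and a larger $M$. □

**5. Discussion.** Under C1–C4, a mean can be corrected for nonignorable drop-out at a polynomial rate, uniformly over covariate processes. The regression coefficient cannot be estimated uniformly over the same processes, since Lemma 4 gives two laws under which even its sign cannot be determined reliably. Markov's inequality and Theorem 1 also give intervals $\hat\psi\pm Cr_n/\alpha$ with coverage at least $1-\alpha$ over $\mathcal P$.

The substantive assumption is C2. Drop-out may depend on the current state of the subject. It may not react to the occurrence of a visit or to a realized measurement error. The model therefore does not contain every mechanism that is missing at random.

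The rates are worst-case rates, and smaller models may allow faster ones. Our estimator requires $s$, $M$ and $\rho$, and we make no claim that its preliminary step is computationally efficient. Adaptation to unknown smoothness remains open, as do the exact logarithmic factors in the term $n^{-s/p}$ and at the two critical values of $s$.

## APPENDIX

PROOF OF PROPOSITION 1. Let $\delta_j=t_j-t_{j-1}$, and let $Z(0)$ be fixed. Under hypothesis $\sigma=\pm1$, let the values $Z_j=Z(t_j)$, $1\le j\le J$, be independent with densities $e^{\delta_jk_\sigma(w)}/c_j$. The reflection $w_1\mapsto1-w_1$ shows that $c_j$ does not depend on $\sigma$.

For a subject at risk at $t_{j-1}$, the subdensity of surviving to $t_j$ with value $w$ is $1/c_j$. The density of dropping out at $t\in(t_{j-1},t_j]$ is $c_j^{-1}\int k_\sigma e^{(t_j-t)k_\sigma}\,dw$. Neither depends on $\sigma$. The observations therefore have the same law under both hypotheses, whenever $Y$ is a fixed function of $Z_1,\dots,Z_J$.

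Take $Y=\operatorname{sign}(U)$, where $U=\sum_j\delta_j\sinh[\beta(2Z_{j,1}-1)]$. Let $E_0$ refer to independent $Z_j$ with densities proportional to $\exp\{\delta_j\cosh[\beta(2w_1-1)]\}$. Under this law, $U$ is a sum of independent symmetric terms, and $|U|\le\sinh\beta$. Under hypothesis $\sigma$,

$$\psi=\sigma\,E_0|\sinh U|/E_0e^U.$$

We have $E_0U^2\ge c\sum\delta_j^2$ and $E_0U^4\le C(\sum\delta_j^2)^2$. Hölder's inequality gives $E_0|U|\ge c(\sum\delta_j^2)^{1/2}\ge cJ^{-1/2}$, which proves the claim. □

PROOF OF PROPOSITION 2. Given $(\xi,T)$, the process $S^u-\Lambda^u$ is a martingale with predictable variation $\rho^{-1}\Lambda^{u^2}$. Hence

$$\bar B(u,v)=\int_0^X(2-t)\Lambda_t^u\,d\Lambda_t^v.$$

Put $h_t=(2-t)\exp(-\Lambda_t^{k_0})$. Averaging over $T$ gives

$$EB(u,v)=E\int_0^1h_t\Lambda_t^u\,d\Lambda_t^v,\qquad Eb(u)=E\int_0^1h_t\Lambda_t^u\,d\Lambda_t^{k_0}.$$

We have $h_1\ge e^{-M}$ and $-h_t'\ge e^{-M}$ almost everywhere. Integration by parts yields

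$$2EB(u,u)=E\Bigl[h_1(\Lambda_1^u)^2-\int_0^1h_t'(\Lambda_t^u)^2\,dt\Bigr]\ge e^{-M}d(u)^2,$$

which proves (i).

For (ii), take $N(u)=5(|\Lambda_X^u|+\int_0^1|\Lambda_t^u|\,dt)$. We bound $\bar B(u,v)$ directly, and $\bar B(v,u)$ through

$$\bar B(v,u)=(2-X)\Lambda_X^v\Lambda_X^u-\int_0^X\Lambda_t^u\,[(2-t)\,d\Lambda_t^v-\Lambda_t^v\,dt].$$

Given $\xi$, the time $T$ has density at most $M$ on $[0,1]$. Thus $E(\Lambda_X^u)^2\le Md(u)^2$, and $EN(u)^2\le Cd(u)^2$.

For (iii), we use the exponential formula for Poisson processes. Given $\xi$, and for bounded $f\ge0$, the product $\prod_{x\in V}f(x)$ has mean $\exp(\rho\Lambda_1^{f-1})$. Tilting by this product multiplies the intensity by $f$. The choices $f=1+k/\rho$ and $f=(1+k/\rho)^2$ give (iii). They also give

$$E\Bigl[\Bigl(L^k\sum_{x\in V}\frac{v(x)}{\rho+k(x)}\Bigr)^2\Bigm|\xi\Bigr]=e^{2\Lambda_1^k+\Lambda_1^{k^2}/\rho}\Bigl[\Bigl(\Lambda_1^v+\frac{\Lambda_1^{kv}}\rho\Bigr)^2+\frac{\Lambda_1^{v^2}}\rho\Bigr].$$

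Subtracting the squared mean shows that $\operatorname{var}[y^k(v)\mid\xi,T]\le C\Lambda_1^{v^2}/\rho$. Next,

$$B(u,v)-\bar B(u,v)=\int_0^X(2-t)S_{t-}^u\,d(S_t^v-\Lambda_t^v)+\int_0^X(2-t)(S_t^u-\Lambda_t^u)\,d\Lambda_t^v.$$

We have $E[(S_t^u)^2\mid\xi]\le2\Lambda_1^{u^2}$ and $\operatorname{var}[S_t^u\mid\xi]\le\Lambda_1^{u^2}/\rho$. Apply the martingale isometry to the first integral and Minkowski's inequality to the second. This gives

$$\operatorname{var}[B(u,v)\mid\xi,T]\le C\rho^{-1}\Lambda_1^{u^2}\Lambda_1^{v^2},\tag{A.1}$$

and (iv) follows. Part (v) follows from (ii), (A.1) and $Eb(u)^2\le4E[(\Lambda_X^u)^2+\Lambda_1^{u^2}/\rho]$. □

PROOF OF PROPOSITION 3. By scaling, $|P_l(w,w')|\le C2^{pl}$, and this kernel vanishes unless $w$ and $w'$ lie in the same cube. The projections are thus uniformly bounded in the supremum norm. Taylor's formula gives $\|f-P_lf\|_\infty\le C2^{-sl}\|f\|_{C^s}$.

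Write $\alpha_l=2^{-2sl+\delta\min(l,m-l)}$ and $P_{-1}=0$. In the Hilbert space with kernel $\sum_{l\le m}\alpha_lP_l$, the squared norm of $P_mf$ is at most

$$\sum_{l=0}^m\alpha_l^{-1}\int[(P_l-P_{l-1})f]^2\,dw\le C\|f\|_{C^s}^2\sum_{l=0}^m2^{-\delta\min(l,m-l)}\le C\|f\|_{C^s}^2.$$

The map $t\mapsto P_mk(t,\cdot)$ is therefore bounded and Lipschitz in this space, with constants at most $C$. The kernel $1+t\wedge t'$ corresponds to the squared norm $|F(0)|^2+\int_0^1|F'(t)|^2\,dt$. Hence $\|P_mk\|\le C$.

If $|a|\ge2\delta$, then $\sum_{l\le m}2^{al+\delta\min(l,m-l)}\le C(1+2^{am})$. Since $\kappa_m^2\le C\sum_l\alpha_l2^{pl}$, the choice $a=p-2s$ bounds $\kappa_m^2$. If $s>p/2$, then $\tau_m\le1+\kappa_m^2\le C$. Otherwise, C4 and the identity $\int P_l(w,w')^2\,dw'=P_l(w,w)$ give $\tau_m\le1+C\sum_l\alpha_l2^{pl/2}$, and we take $a=p/2-2s$. □

PROOF OF PROPOSITION 4. Put $\varepsilon=2^{-sm_0}$, $\Psi=E\Psi_n$ and

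$$R=\max_{k,\ell\in\mathcal K_n}|\Psi_n(k,\ell)-\Psi(k,\ell)|.$$

On $\mathcal H_{m_0}$, the bilinear form $B$ has Hilbert–Schmidt norm at most $2\kappa_{m_0}^2(S_1^1)^2$, and $b$ has norm at most $2\kappa_{m_0}S_1^1$. Given $\xi$, the variable $\rho S_1^1$ is Poisson with mean at most $\rho$, so $E(S_1^1)^4\le C$. The variance formula for averages in a Hilbert space and Proposition 3 give

$$ER\le C\kappa_{m_0}^2n^{-1/2}\le C(n^{-1/2}+n^{-s/p}).$$

Choose $\ell\in\mathcal K_n$ with $\|\ell-k_0\|_\infty\le\varepsilon$. For $k\in\mathcal K_n$ and $u=k^\circ-\ell^\circ$, Proposition 2(i), (ii) yields

$$\Psi(k,\ell)=EB(u,u)+2EB(u,\ell^\circ-k_0)\ge\tfrac12c_0d(u)^2-C\varepsilon^2.$$

Since $\Psi$ is antisymmetric, $\max_k\Psi_n(\ell,k)\le R+C\varepsilon^2$. By the definition of $\hat k$, the same bound holds for $\Psi_n(\hat k,\ell)$. It follows that $d(\hat k^\circ-\ell^\circ)^2\le C(R+\varepsilon^2)$. Finally, $d(\hat k-k_0)\le d(\hat k^\circ-\ell^\circ)+C\varepsilon$ and $\varepsilon^2\le n^{-s/p}$. □
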